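# The Price of Whole Units in Inventory Networks: Toward Reliable Rounding of Continuous Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies trained by differentiating through an inventory simulator ship real-valued quantities, while goods move in whole units. We ask how much is lost in passing from one to the other on a network. Consider a distribution tree with backlogged integer demand and $d$ echelons of distribution centers, and let $\rho$ be the ratio of the underage cost to the smallest holding cost. With one warehouse, the worst-case ratio between the integer and continuous optima is $(1+o(1))\ln\rho$. For every fixed $d$ it is $\Theta((\ln\rho)^{2d-1})$, and for unrestricted depth it is $\rho$ up to logarithmic factors. The upper bounds come from an online rule that rounds any continuous policy as a black box. They do not depend on the number of stores, the lead times, the horizon or the demand process. The lower bounds apply to every integer policy. No finite ratio exists if unmet demand is lost, or if a store may have two suppliers.

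## 1. Introduction

Hindsight differentiable policy optimization (HDPO) trains an inventory policy by backpropagating through simulated demand scenarios (Madeka et al. 2022, Alvo et al. 2023). It requires continuous actions. Where Alvo et al. (2023) need discrete allocations, they train a continuous policy and round its orders at test time, with no detectable loss. Those experiments involve one store, or unrelated copies of one store. Their experiments on connected networks keep the goods divisible. We ask what happens when a policy for a connected network must be rounded.

**What changes in a network.** Suppose a warehouse serving four stores has two units now and expects a third next period. It can send half a unit to each store. Whichever two stores then turn out to need stock, the third unit completes both. An integer policy must either guess which stores to serve or hold a unit back. Two problems follow.

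- **Problem 1: Rounded shipments compete for stock and cannot be recalled.** The receivers of a distribution center (DC) may together round to more than it holds. Some receiver must then go short, and earlier shipments limit which one.
- **Problem 2: Upstream rounding magnifies shortages.** If a DC is meant to receive $0.999$ units and receives none, its subtree must absorb a shortage a thousand times larger than planned.

### 1.1 Our Approach

We simulate the continuous policy on the observed demand and round its *cumulative* shipments. Each location uses one random threshold, drawn at the outset.

- **For Problem 1, we round down deliberately often.** Receivers are more reluctant to round up than their supplier, by a factor of about $\ln\rho$. The DC then rarely runs out.
- **For Problem 2, we let thresholds cascade.** A location's threshold is a random fraction of its supplier's. A DC that is prone to rounding down therefore has a subtree prepared for it.

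### 1.2 Main Findings

1. **One warehouse costs a factor $\ln\rho$.** The leading constant is exactly one (Theorem 1).
2. **Each further echelon costs a factor of order $\ln^2\rho$.** The exponent $2d-1$ is tight for every $d$ (Theorem 2).
3. **Deep trees cost almost $\rho$.** From depth $\log_2\rho$ onward, the ratio lies between the orders $\rho/\ln^2\rho$ and $\rho/\ln\rho$ (Theorem 3).

Proposition 1 shows that the logarithmic guarantee fails under transshipment, lost demand or multiple suppliers.

### 1.3 Summary of contributions

Integer policies were already known to be suboptimal in some distribution systems (Bo et al. 2017). To our knowledge, we give (i) the first matching upper and lower bounds on the cost ratio in such systems, and (ii) the first way to round an arbitrary policy for them with a multiplicative guarantee independent of network size. The lower bounds hold even when holding costs are the same at every location and in every period.

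### 1.4 Further related literature

**Integrality in inventory theory.** Chen et al. (2014) prove that integer optimal policies exist in single-location and assembly systems with integer demand. The closest work to ours is Bo et al. (2017). They show that this property holds for distribution systems under deterministic demand and fails under stochastic demand. They find substantial gaps when shipping costs rise over time or holding is more expensive upstream, and give cost conditions under which the difference in their model is small. Tsitsiklis (1984) bounds the cost of integer orders at a single location with continuous demand.

**Discrete actions in differentiable simulators.** Helm et al. (2026) combine HDPO with a projection and an integer mapping, and bound the error of a single decision relative to an exact integer projection. Our bounds concern the cost of the resulting trajectory.

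**Online rounding.** Randomized rounding is due to Raghavan and Thompson (1987). Logarithmic oversampling with thresholds fixed in advance is standard in online covering (Alon et al. 2006). Correlated rounding down a tree appears in Garg et al. (2000), and lower bounds built from random subtrees appear in Halperin et al. (2007). We use all of these ideas. Byrka and Srinivasan (2018) and Naor et al. (2023) round multistage covering programs. Cembrano et al. (2025) show that online apportionment can keep every cumulative allocation at its floor or ceiling only with at most three parties. Our four-store example is an obstruction of the same kind.

## 2. A Framework for Rounding Continuous Policies

### 2.1 Network, policies and costs

We use the backlogged-demand model of Alvo et al. (2023) on a tree. The locations $\mathcal N_+$ consist of DCs $\mathcal N_{\rm dc}$ and stores $\mathcal N_{\rm st}$, which are the leaves. The root $r$ is a DC that orders from an unlimited source. Write $\mathrm{ch}(v)$ for the receivers of $v$. The root has level $0$, and the tree has *depth at most $d$* if every store has level at most $d$.

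The system starts empty. Demand is exogenous, nonnegative and integer-valued, with finite mean and otherwise arbitrary law. A policy observes past demands and exogenous forecast signals, and it may randomize. A period's signals are observed before that period's shipments. An *integer policy* ships only whole units.

**Waves.** Let $L^v\ge2$ be the lead time into $v$, and let $\ell^v$ be the total lead time from the source to $v$. *Wave $s$* consists of the shipments that reach each location $v$ in period $s+\ell^v$. Thus the root orders wave $s$ in period $s$, and DC $v$ dispatches it in period $s+\ell^v$.

Let $X^v_s$ be the total shipped into $v$ in waves $1,\dots,s$. Feasibility means
$$
0=X^v_0\le X^v_1\le\cdots,\qquad \sum_{c\in \mathrm{ch}(v)}X^c_s\le X^v_s. \tag{1}
$$
Let $D^k_s$ be the total demand at store $k$ through period $s+\ell^k$. With holding costs $h^v$ and underage cost $p$, wave $s$ costs
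$$
C_s(X)=\sum_{v\in\mathcal N_{\rm dc}}h^v\Big(X^v_s-\sum_{c\in\mathrm{ch}(v)}X^c_s\Big)+\sum_{k\in\mathcal N_{\rm st}}\Big[h^k(X^k_s-D^k_s)^++p(D^k_s-X^k_s)^+\Big]. \tag{2}
$$
With unit shipping costs $\lambda^v\ge0$, the objective is
$$
J(X)=\mathbb E\Big[\sum_{s=1}^TC_s(X)+\sum_v\lambda^vX^v_T\Big].
$$
Counting by waves offsets each location's horizon by its lead time. It does not change long-run average costs.

**Assumption 1.** Holding costs are nondecreasing from the root to each store, and $0<h^v\le p$ for all $v$.

We normalize $h^r=1$ and $p=\rho\ge1$.

**Definition 1.** The *price of whole units* $\Gamma_d(\rho)$ is the least $\Gamma$ such that
$$
\inf_{Y\text{ integer}}J(Y)\le\Gamma\inf_{X}J(X)
$$
on every instance of depth at most $d$ that satisfies Assumption 1 with ratio $\rho$.

### 2.2 Threshold rounding

Fix any continuous policy. Since demand is exogenous and observed, its shipments $X$ can be simulated alongside the physical system.

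**Algorithm 1 (threshold rounding).**

1. Draw thresholds $\theta_v\in[0,1)$, independently of demand, signals and the policy.
2. When the simulation chooses $X^v_s$, set the *request* $R^v_s=\lfloor X^v_s+\theta_v\rfloor$.
3. At the root, set $Y^r_s=R^r_s$.
4. At DC $v$, choose any integers $Y^c_s\in[Y^c_{s-1},R^c_s]$, for $c\in\mathrm{ch}(v)$, with sum $\min\{Y^v_s,\sum_cR^c_s\}$.

Step 4 is always possible, because $Y^v_s$ and the requests are nondecreasing in $s$. Hence $Y$ is a feasible integer policy.

A threshold distribution has *factor $\Gamma$* if, for every continuous policy, scenario, wave and location,
$$
\mathbb E_\theta\, C_s(Y)\le\Gamma\, C_s(X)\qquad\text{and}\qquad Y^v_s\le\Gamma X^v_s .
$$
This implies $J(Y)\le\Gamma J(X)$, and the same inequality for long-run average cost.

## 3. Trees of Fixed Depth: A Polylogarithmic Price

Put $\beta=\ln\rho+2$, $\Lambda=\ln\rho+3$ and $\delta=1/(2\rho)$. The *cascading thresholds* are
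$$
\theta_r=\frac{\beta}{\Lambda},\qquad \theta_c=\frac{U_c\max\{\theta_v,\delta\}}{\beta}\quad\text{for }c\in\mathrm{ch}(v), \tag{3}
$$
where the $U_c$ are independent and uniform on $[0,1]$.

### 3.1 One warehouse costs a factor $\ln\rho$

**Theorem 1.** *For every $\rho\ge1$,*
$$
\ln\rho-5\ln(\ln\rho+3)-5\;\le\;\Gamma_1(\rho)\;\le\;\ln\rho+7 .
$$
*Cascading thresholds have factor $\ln\rho+7$ on every one-warehouse network.*

The logarithm balances two costs. Rounding nearly complete units down $a$ times too often multiplies backlog by about $a$. It also reduces the chance of an unplanned stockout, which costs $\rho$, to about $e^{-a}$.

### 3.2 Each further echelon costs two more logarithms

**Theorem 2.** *For every $d\ge1$ and $\rho\ge1$,*
$$
\Big(\frac{\ln\rho}{192\,d}\Big)^{2d-1}\;\le\;\Gamma_d(\rho)\;\le\;3(\ln\rho+3)^{2d-1}.
$$
*Cascading thresholds have factor $3(\ln\rho+3)^{2d-1}$ on every tree of depth at most $d$.*

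Each of the $d$ echelons pays one logarithm for the redundancy just described. Each of the $d-1$ echelons below the root pays a second. Such a DC may be denied a whole unit where the continuous policy denied it only $1/2$, or $1/4$, and so on down to about $1/\rho$. Its subtree must prepare for all these scales before learning which one applies.

## 4. Beyond Trees of Fixed Depth

### 4.1 Logarithmic depth makes the price almost linear

**Theorem 3.** *For $\rho\ge4$ and $d\ge\log_2\rho$,*
$$
\frac{\rho}{12(\log_2\rho+2)^2}\;\le\;\Gamma_d(\rho)\;\le\;\frac{12\rho}{\ln\rho}.
$$
*A single threshold $\theta$ shared by all locations, with $\ln\theta$ uniform on $[-\ln\rho,-\ln2]$, has factor $12\rho/\ln\rho$ on every tree.*

### 4.2 Limitations: The need for reserves, backlogging and single sourcing

The following features all occur in the benchmarks of Alvo et al. (2023).

**Proposition 1.** *There are instances of each of the following kinds.*

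1. *One transshipment warehouse, which cannot hold stock, serves four stores. The ratio of the integer optimum to the continuous optimum is at least $\rho/18$.*
2. *One warehouse serves four stores, unmet demand is lost, and all holding and underage costs equal one. The ratio is at least $(T-1)/12$.*
3. *Four warehouses serve six stores, each store has two suppliers, and all holding and underage costs equal one. The continuous optimum is zero and the integer optimum is positive.*

## 5. Conclusion

### 5.1 Discussion on main assumptions

**Underage costs.** If stores have different underage costs in $[p/\gamma,p]$, each rounding guarantee holds with an additional factor $\gamma$. To see this, raise all underage costs to $p$.

**Fast-moving items.** For any thresholds, Algorithm 1 also satisfies $C_s(Y)\le C_s(X)+4p|\mathcal N_+|$ (Lemma 3). The relative loss is therefore small when the cost per location is large compared with $p$. The multiplicative bounds matter for slow movers.

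**The hard instances.** Our lower bounds hold for long-run average cost as well (Remark 1). They use correlated demand, forecast signals and large $\rho$. The instance for Theorem 3 also has a very large network and very long lead times. We make no claim about the size of the gap on typical data.

### 5.2 Summary and Outlook

On distribution trees of fixed depth, continuous training followed by Algorithm 1 loses a polylogarithmic factor. Relative to the continuous optimum, no integer method can guarantee a smaller order.

Theorem 3 leaves a gap of order $\ln\rho$, which we have not closed. We also leave open the price under demand that is independent over time, and whether the factor $\gamma$ can be removed.

## Outline of the appendix

Appendix A proves the lower bounds in Theorems 1–3. Appendix B proves the upper bounds, and Appendix C proves Proposition 1.

## A. Converse bounds

**Proof strategy.** We first make it too costly for an integer policy to order an extra unit. The policy is then one unit short somewhere, and we show that it cannot cheaply steer this shortage to a store with no demand.

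Throughout, $h^v=1$, $p=\rho$ and $\lambda^v=0$. By conditioning on its random seed, we may take an integer policy $Y$ to be deterministic.

Let $K_v$ be the number of stores at or below $v$, and let $K=K_r$. Call $v$ *short* in wave $s$ if $Y^v_s<K_v$. By (1):

- **(S1)** A location that is short in some wave is short in all earlier waves.
- **(S2)** A short DC has a short receiver in the same wave.

A short store whose cumulative demand is one costs at least $\rho$ in that wave.

### A.1 Ruling out extra orders

A *test* is a law of signals and demands for $B\le L^r$ waves, together with a continuous policy $X$ called its *plan*, such that:

- no signal or demand occurs before period $L^r+1$;
- every store has total demand one, and $X^v_B=K_v$ for all $v$;
- the root quantities $X^r_s$ are deterministic integers, and $X^r_{B-1}=K-1$.

**Lemma 1.** *Consider a test of depth at most $d$ whose plan has expected cost at most $F$. Suppose every integer policy whose root is short in wave $B-1$ has expected cost at least $G$. Then $\Gamma_d(\rho)\ge G/F$.*

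*Proof.* Run the test with probability $\varepsilon=1/(1+G)$. Otherwise use the *routine* demand $D^k_s=\mathbf 1\{k\le X^r_s\}$, with the stores numbered $1,\dots,K$. Announce the case in period $L^r+1$, after the root's $B$ orders and before its first dispatch.

A continuous policy can order $X^r$, follow the plan in the test, and match routine demand exactly. It costs at most $\varepsilon F$.

An integer policy chooses $Y^r_{B-1}$ before the announcement. If $Y^r_{B-1}\ge K$, it holds at least one unit in wave $B-1$ of the routine case, so it costs at least $1-\varepsilon=\varepsilon G$. Otherwise the test contributes at least $\varepsilon G$. ∎

**Remark 1.** Repeating independent copies of this block gives the same ratio for long-run average cost. The plan ends each block with no stock or backlog. For an integer policy, condition on the randomness of all other blocks, and subtract $(j-1)K_v$ from the cumulative quantities of block $j$. Our lower-bound arguments never use $Y_0=0$ or $Y\ge0$, so they apply to every block.

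The plans below keep no stock at DCs, so it suffices to specify them at stores.

### A.2 The selection test

Take a tree whose stores all have level $d$. Put $g=2d$ and $B=g+1$. Let $L^r=B$, and let all other lead times be $2$. A DC at level $j$ then dispatches wave $s$ in period $s+B+2j$. The parameters of the test are a divisor $Z$ of $K$ and a probability $q$.

**Signals.** The root is *active* with *count* $Z$. In the period when it dispatches wave $g$, an active DC with count $w$ announces a random set $S$ of its receivers. These become active with count $w/|S|$. Given its size, $S$ is uniform, and each DC uses fresh randomness. At level $d-1$ we take $|S|=w$, so exactly $Z$ stores become active. The other sizes are specified in A.4.

**Demand.** Independently and without warning, with probability $q$ every store has its demand in wave 1. Otherwise, inactive stores have their demand in wave $g$, and active stores in wave $B$.

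**Plan.** Give each store $1-1/Z$ in wave 1. Complete the inactive stores in wave $g$ and the active stores in wave $B$.

This plan is nonanticipative. Indeed, $X^v_g=K_v-w_v/Z$, where the count $w_v$ (zero if $v$ is inactive) is known when the shipment into $v$ is dispatched. The root quantities are $K-K/Z$, then $K-1$, then $K$. Holding costs at most $K$ per wave, and backlog occurs only if demand comes in wave 1. Hence
$$
\mathbb E\,C_s(X)\le K+q\rho K/Z\ \ (s<g),\qquad \mathbb E\,C_g(X)\le K+q\rho,\qquad C_B(X)=0. \tag{4}
$$

**Integer policies.** Fix one whose root is short in wave $g$, and let $H$ be the set of stores that are short in wave 1. Wave 1 is fully dispatched by period $B+2d-1$, before the first signal. So $H$ is deterministic.

Define $f(k,1)=\mathbf 1\{k\notin H\}$ for stores. For a DC $v$ with count $w$, define
$$
f(v,w)=\mathbb E\Big[\min_{c\in S}f(c,w/|S|)\Big].
$$

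By (S2), we can start at $v_0=r$ and let $v_{j+1}$ be the first receiver of $v_j$ that is short in wave $g$. By (S1), $v_d\in H$. The node $v_{j+1}$ is determined before any signal of level $j+1$, and an inactive node has no active descendants.

Backward induction on $j$ now gives the following bound. Conditional on the signals above level $j$ and on whether demand comes in wave 1, if $v_j$ is active with count $w$, then $v_d$ is inactive or outside $H$ with probability at least $f(v_j,w)$. Thus $v_d$ is inactive with probability at least $f(r,Z)$, in which case it costs $\rho$ in wave $g$. Adding the cost of wave 1,
$$
J(Y)\ge q\rho|H|+\rho f(r,Z). \tag{5}
$$

### A.3 Lower bound in Theorem 1

We may assume that the claimed bound is positive. Put
$$
n=\lceil\ln\rho\rceil,\qquad m=n+2,\qquad a=\ln\rho-\ln(n^2m^3)-2 .
$$
Since $n\le m\le\ln\rho+3$, we have $0<a\le n$, and it suffices to prove $\Gamma_1(\rho)\ge a-3$.

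Use the selection test with $d=1$, $Z=nm$, $K=nm^2$ and $q=K/\rho<1$. By (4), we may take $F=K(m+3)$.

If $|H|\ge am$, then (5) is at least $Kam$. Otherwise $|H|<Z$, and
$$
f(r,Z)=\prod_{i=0}^{|H|-1}\Big(1-\frac Z{K-i}\Big)\ge\Big(1-\frac1{n+1}\Big)^{am}\ge e^{-am/n}\ge e^{-a-2}.
$$
Then (5) is at least $\rho e^{-a-2}=Knm\ge Kam$. Lemma 1 gives $\Gamma_1(\rho)\ge am/(m+3)\ge a-3$. ∎

### A.4 Lower bound in Theorem 2

Put $b=\lfloor\ln\rho/(6d)\rfloor$. If $b=0$, the claimed bound is below one. So assume $b\ge1$.

Use the selection test with $Z=4^{bd}$ and $q=Z/\rho\le1$, on the following tree.

- A DC at level $j<d-1$ has $2\cdot4^b$ receivers. It draws $|S|$ uniformly from the $b$ values $2^{b+1},\dots,2^{2b}$.
- A DC at level $d-1$ has $2Z$ receivers.

Every DC's count is a power of two in $[4^b,Z]$. Also $K=2Z(2\cdot4^b)^{d-1}\le2^{5bd}$. By (4), we may take $F=4dK$.

Let $\phi(v)$ be the fraction of the stores below $v$ that belong to $H$. For $0\le j\le d-1$, put
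$$
\varepsilon_j=e^{-b}\big(e^{-b}/b\big)^{d-1-j},\qquad A_j=\frac b4\Big(\frac{b^2}8\Big)^{d-1-j}.
$$

**Lemma 2.** *Let $v$ be a DC at level $j$, and let $w$ be a possible count at that level. If $f(v,w)<\varepsilon_j$, then $\phi(v)\ge A_j/w$.*

We first deduce the bound. If $f(r,Z)<\varepsilon_0$, the first term of (5) is $Z\phi(r)K\ge A_0K$. Otherwise the second term is at least $\rho\varepsilon_0\ge A_0K$, because
$$
A_0K/\varepsilon_0\le b^{3d}\,2^{5bd}e^{bd}\le e^{6bd}\le\rho .
$$
Here we used $\ln b\le b/e$. Lemma 1 and $b\ge\ln\rho/(12d)$ give
$$
\Gamma_d(\rho)\ge\frac{A_0}{4d}=\frac{b^{2d-1}}{2d\,8^d}\ge\Big(\frac b{16}\Big)^{2d-1}\ge\Big(\frac{\ln\rho}{192d}\Big)^{2d-1}. \qquad∎
$$

*Proof of Lemma 2.* Suppose $b\le n\le N/2$, and mark a fraction $\alpha\le b/(4n)$ of $N$ items. A uniform $n$-subset misses every marked item with probability
$$
\prod_{i=0}^{n-1}\Big(1-\frac{\alpha N}{N-i}\Big)\ge(1-2\alpha)^n\ge e^{-4\alpha n}\ge e^{-b}. \tag{6}
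$$
At level $d-1$, $f(v,w)$ is the probability that a uniform $w$-subset misses $H$. So (6) proves this case.

Now let $j<d-1$, and assume the lemma at level $j+1$. For each of the $b$ sizes $n$, let
$$
G_n=\{c\in\mathrm{ch}(v):f(c,w/n)<\varepsilon_{j+1}\}.
$$
Then
$$
\varepsilon_j>f(v,w)\ge\frac{\varepsilon_{j+1}}b\,\mathbb P\big(S\cap G_n=\emptyset\ \big|\ |S|=n\big),
$$
so this probability is below $e^{-b}$. By (6), $G_n$ contains more than a fraction $b/(4n)$ of the receivers. By induction, each of them has $\phi(c)\ge u_n:=A_{j+1}n/w$.

The $b$ intervals $(u_n/2,u_n]$ are disjoint. Since $\phi(v)$ is the average of the $\phi(c)$,
$$
\phi(v)=\int_0^\infty\frac{|\{c:\phi(c)\ge u\}|}{|\mathrm{ch}(v)|}\,du\ \ge\ \sum_n\frac{u_n}2\cdot\frac b{4n}=\frac{b^2A_{j+1}}{8w}=\frac{A_j}w. \qquad∎
$$

### A.5 Lower bound in Theorem 3

Put $n=\lceil\log_2\rho\rceil$ and $N=2(n+1)^2$.

**Network.** A node of *height* $0$ is a store. A node $v$ of height $i\ge1$ is a DC with $N$ receivers of height $i-1$ and one further store $o(v)$, its *outlet*. Outlets are assigned no height. The root has height $n$, so the depth is $n$.

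The waves form consecutive *phases* $0,\dots,n$, where phase $i$ has $N^i$ waves. One final wave $B$ follows. All lead times equal $B$.

**Signals.** A DC $v$ of height $i$ announces an independent signal in the period when it dispatches the first wave of phase $i$. With probability $3/4$ it selects its outlet. Otherwise it selects a uniform pair $\{c,c'\}$ of its other receivers.

Define a measure $\mu_v$ of mass $2^{i-n}$ on the stores at or below $v$, where $\mathbf e_k$ is the unit mass at $k$:
$$
\mu_v=\begin{cases}2^{-n}\mathbf e_v&\text{if $v$ has height }0,\\ 2^{i-n}\mathbf e_{o(v)}&\text{if $v$ selects its outlet,}\\ \mu_c+\mu_{c'}&\text{if $v$ selects }\{c,c'\}.\end{cases}
$$

**Plan and demand.** Throughout phase $i$, let $X^k_s=1-u_i(k)$, where
$$
u_i=\sum_{v\text{ of height }i}\mu_v+\sum_{v\text{ of height}>i}\mathbf e_{o(v)} .
$$
In wave $B$, let $X^k_B=1$. Stores of height $0$ have their demand in wave 1. An outlet has its demand in the first wave with $X^k_s=1$.

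We have $u_i\le u_{i-1}$, so shipments are nonnegative. The total mass of $u_i$ is a deterministic integer because $N$ is even, and the mass of $u_n$ is one.

In phase $i$, the shipments leaving a DC of height above $i$ are deterministic. Those leaving any other DC depend only on its own signal and the signals of its ancestors of height at most $i$. All of these have already been announced. So the plan is nonanticipative, and demands reveal no unannounced signal. This is therefore a test.

**Cost of the plan.** In phase $i$, only stores in the support of some $\mu_v$ of height $i$ incur a cost. Each costs at most one per wave, since $\rho2^{-n}\le1$.

The expected support size satisfies $c_0=1$ and $c_i=\frac34+\frac12c_{i-1}$, so $c_i\le\frac32$. There are $N^{n-i}$ nodes of height $i$, and the phase has $N^i$ waves. We may thus take $F=\frac32(n+1)N^n$.

**Cost of an integer policy.** Suppose the root is short in wave $B-1$. Let $\varphi_i$ be the probability of being short, averaged over the nodes of height $i$ and the waves of phase $i$. Set $\varphi_{-1}=0$. By (S1), $\varphi_n=1$. Phase $0$ costs at least $\rho N^n\varphi_0$.

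Fix $v$ of height $i\ge1$ and a wave $s$ of phase $i$. Let $I$ indicate that $v$ is short in wave $s$. Let $\alpha$ be the fraction of its $N$ receivers of height $i-1$ that are short in the last wave of phase $i-1$.

Both $I$ and $\alpha$ are determined before the signal of $v$. For $I$, this holds because wave $s$ is sent to $v$ in period $s+\ell^v-B\le\ell^v$. Given $I$ and $\alpha$, the probability that $v$ selects two receivers not counted by $\alpha$ is
$$
\frac14\Big[(1-\alpha)^2-\frac{\alpha(1-\alpha)}{N-1}\Big]\ge\frac14\Big[(1-\alpha)^2-\frac1N\Big].
$$

Suppose this happens and $I=1$. By (S1), neither selected receiver is short in wave $s$. By (S2), some store below $v$ and outside the support of $\mu_v$ is short. The plan has completed that store, so its demand has occurred, and it costs at least $\rho$.

Write $\bar{\mathbb E}$ for expectation averaged over $v$ and $s$. Then $\bar{\mathbb E}I=\varphi_i$, and $\bar{\mathbb E}\alpha\le\varphi_{i-1}$ by (S1). Since $I(1-\alpha)\ge I-\alpha$, Jensen's inequality gives
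$$
\bar{\mathbb E}\big[I(1-\alpha)^2\big]\ge\big((\varphi_i-\varphi_{i-1})^+\big)^2 .
$$
Subtrees of equal height are disjoint. Summing over phases and applying the Cauchy–Schwarz inequality,
$$
J(Y)\ge\frac{\rho N^n}4\Big[\sum_{i=0}^n\big((\varphi_i-\varphi_{i-1})^+\big)^2-\frac nN\Big]\ge\frac{\rho N^n}4\Big[\frac1{n+1}-\frac nN\Big]\ge\frac{\rho N^n}{8(n+1)} .
$$
Lemma 1 gives $\Gamma_n(\rho)\ge\rho/(12(n+1)^2)$, and $\Gamma_d$ is nondecreasing in $d$. ∎

## B. Achievability

**Proof strategy.** We bound the cost of the requests, and then the cost of the requests that cannot be met. Unmet requests arise only from fractional quantities, for which the continuous policy also pays.

Fix a scenario and a wave, and drop the index $s$. Expectations are over the thresholds. Let
$$
\sigma_v=\Big(\sum_{c\in\mathrm{ch}(v)}R^c-R^v\Big)^+,\qquad \tilde p=p+\max_{v\in\mathcal N_{\rm dc}}h^v\le2p .
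$$
Write $z(x)=\lceil x\rceil-x$. For $\theta\in[0,1)$ and any reals $x$ and $x_i$,
$$
\lfloor x+\theta\rfloor=\lceil x\rceil-\mathbf 1\{z(x)>\theta\},\qquad \Big\lfloor\sum_ix_i+\theta\Big\rfloor=\sum_i\lceil x_i\rceil-\Big\lceil\sum_iz(x_i)-\theta\Big\rceil. \tag{7}
$$

### B.1 Upper bounds in Theorems 1–3

We use four lemmas, proved in B.2–B.5.

**Lemma 3.** *Suppose all thresholds are at most $\bar\theta<1$. Suppose also that $\mathbb P(\theta_k<z)\le Mz$ for all stores $k$ and all $z\ge0$, where $M\ge1$. Then $Y^v\le X^v/(1-\bar\theta)$ for every $v$, and*
$$
\mathbb E\,C(Y)\le\max\Big\{\frac1{1-\bar\theta},\frac{\tilde p}pM\Big\}C(X)+\tilde p\sum_{v\in\mathcal N_{\rm dc}}\mathbb E\,\sigma_v .
$$
*For arbitrary thresholds, $C(Y)\le C(X)+4p|\mathcal N_+|$.*

**Lemma 4.** *Let $A$ be a set of receivers of one DC. Let $W(A)$ be the part of $C(X)$ incurred in their subtrees, and let $z=z(\sum_{c\in A}X^c)$. Then $W(A)\ge\min\{1-z,\rho z\}$.*

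**Lemma 5.** *Put $M_0=3/2$ and $M_j=\Lambda^{2j-1}$ for $j\ge1$. Under (3), every $v$ at level $j$ satisfies $\mathbb P(\theta_v<z)\le M_jz$. Moreover,*
$$
\rho\sum_{v\in\mathcal N_{\rm dc}\text{ at level }j}\mathbb E\,\sigma_v\le M_j\big(e^{-2}+\mathbf 1\{j\ge1\}\big)C(X).
$$

**Lemma 6.** *Under the shared threshold of Theorem 3, $\sum_v\mathbb E\,\sigma_v\le2C(X)/\kappa$, where $\kappa=\ln(\rho/2)$.*

For cascading thresholds, take $\bar\theta=\beta/\Lambda$, so that $1/(1-\bar\theta)=\Lambda$. Lemmas 3 and 5 give the factor
$$
\frac{\tilde p}p\Big[\Lambda^{2d-1}+\tfrac32e^{-2}+(1+e^{-2})\sum_{j=1}^{d-1}\Lambda^{2j-1}\Big].
$$
Since $\Lambda\ge3$, the sum is at most $\Lambda^{2d-1}/8$. The factor is therefore at most $3\Lambda^{2d-1}$, as claimed in Theorem 2.

For $d=1$, we have $\tilde p/p=1+1/\rho$. The factor is at most $(1+1/\rho)(\ln\rho+3.25)\le\ln\rho+7$, as claimed in Theorem 1.

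The shared threshold has density $1/(\kappa z)$ on $[1/\rho,1/2]$. So Lemma 3 applies with $\bar\theta=1/2$ and $M=\rho/\kappa$. With Lemma 6, the factor is at most $6\rho/\kappa$. For $\rho\ge4$ this is at most $12\rho/\ln\rho$, as claimed in Theorem 3. ∎

### B.2 Proof of Lemma 3

We use the echelon costs of Clark and Scarf (1960). Let $v^-$ be the supplier of $v$, with $h^{r^-}=0$, and let $\eta^v=h^v-h^{v^-}\ge0$. Let $D^v$ be the sum of $D^k$ over the stores at or below $v$. Rearranging (2) gives, for any vector $x$,
$$
C(x)=\sum_{v\in\mathcal N_{\rm dc}}\eta^v(x^v-D^v)+\sum_{k\in\mathcal N_{\rm st}}\Big[\eta^k(x^k-D^k)^++(p+h^{k^-})(D^k-x^k)^+\Big]. \tag{8}
$$

Step 4 of Algorithm 1 gives
$$
\sum_{c\in\mathrm{ch}(v)}(R^c-Y^c)=\Big(\sum_cR^c-Y^v\Big)^+\le R^v-Y^v+\sigma_v .
$$
Summing over DCs and using $Y^r=R^r$, we get $\sum_k(R^k-Y^k)\le\sum_v\sigma_v$. Since $Y\le R$, equation (8) yields
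$$
C(Y)\le C(R)+\tilde p\sum_v\sigma_v,\qquad C(R)\le\sum_{v\in\mathcal N_+}\eta^v(R^v-D^v)^++\tilde p\sum_k(D^k-R^k)^+. \tag{9}
$$

*Holding terms.* If $R^v-D^v=j\ge1$, then $X^v-D^v\ge j-\bar\theta\ge j(1-\bar\theta)$. Hence
$$
(R^v-D^v)^+\le\frac{(X^v-D^v)^+}{1-\bar\theta}.
$$
The same argument with $0$ in place of $D^v$ gives $Y^v\le R^v\le X^v/(1-\bar\theta)$.

The quantity $X^v-D^v$ is the stock left in the subtree of $v$ minus the backlog there. Each unit left at a location $u$ costs $h^u$, which is the sum of $\eta^v$ over the path from $r$ to $u$. So $\sum_v\eta^v(X^v-D^v)^+$ is at most the holding part of $C(X)$.

*Backlog terms.* If $X^k\ge D^k$, then $R^k\ge D^k$. Otherwise $D^k-X^k=j+z(X^k)$ for an integer $j\ge0$. By (7),
$$
\mathbb E(D^k-R^k)^+\le j+Mz(X^k)\le M(D^k-X^k).
$$
Substituting both estimates into (9) proves the multiplicative bound.

For the additive bound, note that $|R^v-X^v|<1$. By (8), $C(R)\le C(X)+2p|\mathcal N_+|$. By (1), the integer $\sigma_v$ is less than $|\mathrm{ch}(v)|+1$, so $\sum_v\sigma_v\le|\mathcal N_+|$. Now apply (9). ∎

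### B.3 Proof of Lemma 4

Assume $z>0$. The quantity $\sum_{c\in A}(X^c-D^c)$ is the stock minus the backlog in the subtrees of $A$. Demand is integer, so this quantity is at least $1-z$ or at most $-z$. Stock costs at least one per unit, and backlog costs $\rho$. ∎

### B.4 Proof of Lemma 5

*Distribution of the thresholds.* The root has $\theta_r\ge2/3>\delta$, which gives the claim for $j=0$. At level 1, thresholds are uniform on $[0,1/\Lambda]$.

Suppose $\theta_v$ has density at most $M_j$. Then the threshold of a receiver of $v$ has density at most
$$
\beta\,\mathbb E\frac1{\max\{\theta_v,\delta\}}\le\beta M_j\int_0^1\frac{dz}{\max\{z,\delta\}}=\beta M_j\big(1+\ln(2\rho)\big)\le\Lambda^2M_j .
$$

*Unmet requests.* Fix a DC $v$ at level $j$, and write $z_c=z(X^c)$. By (1) and (7),
$$
\sigma_v\le\Big(\Big\lceil\sum_cz_c-\theta_v\Big\rceil-|\{c:z_c>\theta_c\}|\Big)^+ .
$$

Condition on $\theta_v$, and put $t=\max\{\theta_v,\delta\}$. Call $c$ *light* if $z_c\le t/\beta$. Any other receiver adds at most one to the ceiling and exactly one to the count. Hence $\sigma_v\le(n-Q)^+$, where
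$$
m=\sum_{c\text{ light}}z_c,\qquad n=\lceil m-\theta_v\rceil\ge0,\qquad Q=|\{c\text{ light}:z_c>\theta_c\}| .
$$
The variable $Q$ is a sum of independent Bernoulli variables with total mean $\beta m/t$.

For $n\ge1$, Bernoulli's inequality gives $(n-Q)^+\le n(1-1/n)^Q$, with $0^0=1$. Therefore
$$
\mathbb E[\sigma_v\mid\theta_v]\le n\exp\Big(-\frac{\beta m}{nt}\Big).
$$
We have $m>n-1+\theta_v\ge n\theta_v$. If $n\ge2$, we also have $m>n/2\ge n\delta$. So $m\ge nt$ unless $n=1$ and $\theta_v<m<\delta$. In all cases,
$$
\mathbb E[\sigma_v\mid\theta_v]\le e^{-\beta}n+\mathbf 1\{\theta_v<m<\delta\}. \tag{10}
$$

Define two quantities that do not depend on the thresholds:
$$
m_1=\sum_cz_c\mathbf 1\{z_c\le1/2\},\qquad m_2=\sum_cz_c\mathbf 1\{z_c\le\delta\}.
$$
Since $t/\beta\le1/2$, we have $m\le m_1$. Hence
$$
\mathbb E\,n\le\lfloor m_1\rfloor+\mathbb P\big(\theta_v<m_1-\lfloor m_1\rfloor\big)\le M_jm_1 .
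$$
If $m<\delta$, then $m\le m_2$. So the event in (10) has probability at most $M_jm_2$, and it is impossible at the root.

By Lemma 4, $W(\{c\})\ge z_c$ when $z_c\le1/2$, and $W(\{c\})\ge\rho z_c$ when $z_c\le\delta$. Thus $m_1$ and $\rho m_2$ are both at most $W(\mathrm{ch}(v))$. Since $\rho e^{-\beta}=e^{-2}$,
$$
\rho\,\mathbb E\,\sigma_v\le M_j\big(e^{-2}+\mathbf 1\{j\ge1\}\big)W(\mathrm{ch}(v)).
$$
Sum over the DCs at level $j$, whose subtrees are disjoint. ∎

### B.5 Proof of Lemma 6

For reals $x,x'$, define their *carry* as
$$
\lfloor x+\theta\rfloor+\lfloor x'+\theta\rfloor-\lfloor x+x'+\theta\rfloor .
$$
Label them so that $z=z(x)\ge z'=z(x')$. By (7), the carry equals
$$
\lceil z+z'-\theta\rceil-\mathbf 1\{z>\theta\}-\mathbf 1\{z'>\theta\}.
$$
It is nonpositive if $z>\theta$, so its positive part is $\mathbf 1\{z\le\theta<z+z'\}$. This event is impossible unless $1/(2\rho)<z\le1/2$. On $[z,z+z')$ the density of $\theta$ is at most $\min\{\rho,1/z\}/\kappa$. So the event has probability at most $\min\{\rho z',1\}/\kappa$.

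Put $\psi(A)=\min\{1/2,W(A)\}$. Let $x$ and $x'$ be the totals of $X$ over disjoint sets $A$ and $A'$ of receivers of $v$. We claim that
$$
\mathbb P(\text{carry}>0)\le\frac2\kappa\big[\psi(A)+\psi(A')-\psi(A\cup A')\big]. \tag{11}
$$
The right side is always nonnegative. If the left side is positive, Lemma 4 gives $\psi(A)=\psi(A\cup A')=1/2$ and $\psi(A')\ge\frac12\min\{\rho z',1\}$. This proves (11).

Merge the receivers of $v$ one at a time. Since $R^v\ge\lfloor\sum_cX^c+\theta\rfloor$, the quantity $\sigma_v$ is at most the number of positive carries. By (11),
$$
\mathbb E\,\sigma_v\le\frac2\kappa\Big[\sum_{c\in\mathrm{ch}(v)}\psi(\{c\})-\psi(\mathrm{ch}(v))\Big].
$$

Sum the brackets over all DCs. Each store $k$ contributes $\psi(\{k\})$, which is at most its cost. Each DC $v\ne r$ contributes $\psi(\{v\})-\psi(\mathrm{ch}(v))$, which is at most its own holding cost. The root contributes a nonpositive amount. The total is at most $C(X)$. ∎

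## C. Proof of Proposition 1

All lead times are $2$, all holding costs are one, and shipping is free.

For parts 1 and 2 we argue as in Lemma 1, announcing the case in period 3. In the routine case, store 1 has demand two in wave 1 and one in wave 2, and there is no other demand. Ordering $(2,1)$ in the first two waves then costs nothing, while any other integer orders cost at least one. So it suffices to compare, in the test case, policies that order $(2,1)$.

In the test case, a uniform pair $S$ of the four stores is announced in period 4, between the warehouse's first two dispatches. An integer policy reaches at most two stores in wave 1. With probability at least $1/6$, it sends nothing to $S$ in that wave. Call this event $E$.

*Part 1.* Let $T=2$, and give each store in $S$ one unit of demand in wave 2. The continuous policy sends $1/2$ to every store and then completes $S$, at total cost $3$. An integer policy must dispatch both units in wave 1. On $E$ it has one unit left for two demands, and pays at least $\rho$. The ratio is at least $\rho/18$.

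*Part 2.* Give each store in $S$ one unit of demand in wave 1, and each of the other two stores one unit in wave 2. There is no later demand. The continuous policy sends $1/2$ to every store and then completes the stores outside $S$. It pays $2$ in wave 1 and nothing afterwards.

On $E$, an integer policy sells at most two of its three units. It therefore holds a unit in each of the waves $2,\dots,T$. The ratio is at least $(T-1)/12$.

*Part 3.* Let $T=1$. For each pair $\{i,j\}$ of the four warehouses, there is a store supplied by $i$ and $j$. After the warehouses order and before they dispatch, announce a uniform perfect matching of the warehouses. Its two stores have one unit of demand each.

Ordering $1/2$ at every warehouse achieves zero cost. Zero cost under all three matchings requires orders with $y_i+y_j=1$ for every pair. This system has no integer solution, so every integer policy costs at least $1/3$. ∎
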